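# The Price of Forgetting in a Hurry: Minimax Rates for Certified Continual Unlearning under Every Request Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner must honor deletion requests after its training data are gone. Existing guarantees for this problem are upper bounds that grow with the dimension and the number of deletions. We determine the minimax post-unlearning excess risk for every schedule of requests, for smooth strongly convex tasks drawn from an unknown environment. The answer depends on when the requests arrive. Evenly paced requests are essentially free: $T/\mathrm{polylog}\,T$ tasks can be deleted, in any order, with risk $\tilde O(1/t)$ at every time $t$. A burst of $b$ deletions followed by $\tau$ new tasks multiplies the risk by $1+b/\tau$, and the factors of successive bursts can multiply. Our algorithm unlearns exactly, never revisits a retained task, and stores polylogarithmically many vectors. Our lower bound covers every $(\varepsilon,\delta)$-certified learner with quasi-polynomial storage in dimension $\tilde\Omega(T)$. The two bounds agree up to polylogarithmic factors in the risk and in the request sizes, and an additive $O(1/t)$.

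## 1 Introduction

Deployed models keep learning from new data while their users ask for old data to be removed. Certified unlearning requires the model released after such a request to be indistinguishable from a model trained without the removed data.

Most certified methods follow one of two designs. They either take further gradient steps on the retained data (Neel et al., 2021) or apply a stored Hessian (Sekhari et al., 2021). Both designs were developed for a fixed dataset. In continual learning (CL), tasks arrive one at a time and cannot be revisited.

Hu, Duan and Zhang (2026) formalized the combined problem, continual learning-unlearning (CLU), and adapted both designs to it. They described a dilemma between retaining knowledge and forgetting on demand. They also observed that later training helps to erase a task, and that the pattern of requests affects their error bounds. Their risk bounds do not tend to zero, however, and they give no lower bound. Further related work is discussed in Appendix A. Two questions remain:

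*(i) Can later tasks erase a deleted task without erasing what was learned from the others?*

*(ii) For which patterns of requests is the dilemma unavoidable, and what does it cost?*

We answer both for strongly convex losses and independently drawn tasks.

- We define an explicit rate $\Phi_t$ of the request schedule and show that it governs the minimax risk. Apart from a truncation, it is $1/t$ times a product of deletion rates over nested windows ending at time $t$.
- We give an anchor-based algorithm that attains this rate at all times, without advance knowledge of the schedule. After every request, its entire memory has exactly the retraining distribution. Its risk does not depend on the dimension.
- We prove a matching lower bound that restricts only storage. It therefore covers Hessians, higher derivatives, checkpoints and ensembles. It shows that recovery from a burst is harmonic rather than exponential, and that bursts compound.

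## 2 Problem formulation for CLU

### 2.1 Two-stage framework with a request calendar

Let $T\ge3$, and let $\mathcal W\subset\mathbb R^d$ be the closed ball of radius $r$ about the origin. Task $s$ consists of a distribution and a dataset drawn from it. For a loss $\ell(w,\xi)$, we write $F_s$ for the task's population loss and $f_s$ for its empirical loss.

**Stage I: Learning.** At time $u$, the learner receives the dataset of task $u$.

**Stage II: Unlearning.** The learner receives a set $S_u\subseteq[u]$ of tasks not previously deleted, and then publishes $w_u\in\mathcal W$. We write $S_{\le t}=\bigcup_{u\le t}S_u$.

Between stages the learner keeps at most $B$ bits. Its computation and randomness are unrestricted. As in Sekhari et al. (2021), a request comes with the datasets to be deleted. We also cover requests that contain only indices.

A **calendar** is a sequence of nonnegative integers $m_1,\dots,m_T$ with $m_1+\dots+m_t\le t/2$ for all $t$. A request history is **admissible** if $|S_u|\le m_u$ for all $u$. The history is fixed in advance and unknown to the learner. Our algorithm is told $m_u$ only at time $u$, so one may take $m_u=|S_u|$. Our lower bound lets the learner know the whole calendar.

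### 2.2 Objectives and guarantees

The **retraining run** for time $t$ uses the same learner and calendar. The slots in $S_{\le t}$ are left empty, and no request is made.

**Definition 2.1.** A learner is *$(\varepsilon,\delta)$-certified* if, for every $t$, every sequence of datasets and every admissible history, the law $\mathsf P$ of $w_t$ and its law $\mathsf P'$ in the retraining run satisfy
$$\mathsf P(E)\le e^\varepsilon\mathsf P'(E)+\delta,\qquad \mathsf P'(E)\le e^\varepsilon\mathsf P(E)+\delta\qquad\text{for all measurable }E.$$

Empty slots and public request times follow Hu, Schölkopf and Sanyal (2025). The reference model of Hu, Duan and Zhang also depends on the requests, through its noise level. We use their objective.

**Definition 2.2.** Let $\bar F_t$ be the average of $F_s$ over $s\in[t]\setminus S_{\le t}$. The *post-unlearning excess risk* is
$$\mathcal E_{\rm LU}(t)=\mathbb E\Big[\bar F_t(w_t)-\min_{\mathcal W}\bar F_t\Big].$$

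**Assumption 2.3.** On $\mathcal W$, each $\ell(\cdot,\xi)$ is twice continuously differentiable, with $\|\nabla\ell\|\le L$ and $\mu I\preceq\nabla^2\ell\preceq MI$, where $\mu>0$. We write $\kappa=M/\mu$.

**Assumption 2.4.** Tasks are drawn independently from an unknown environment (Baxter, 2000). The mean loss $F=\mathbb EF_s=\mathbb Ef_s$ has a stationary point $w^*\in\mathcal W$.

Assumption 2.4 concerns accuracy only, since certification must hold for all datasets. Different tasks may have very different distributions and minimizers. Some assumption of this kind is necessary: an adversarial task order forces constant risk even without deletions (Remark E.3).

## 3 Preliminary results on the rate of a calendar

The objective is equivalent to the squared distance from $w^*$, up to the sampling error.

**Lemma 3.1.** Every learner satisfies
$$\frac\mu4\,\mathbb E\|w_t-w^*\|^2-\frac{2L^2}{\mu t}\ \le\ \mathcal E_{\rm LU}(t)\ \le\ M\,\mathbb E\|w_t-w^*\|^2+\frac{2L^2}{\mu t}.$$

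Stochastic gradient descent therefore achieves risk $O(1/t)$ if it may ignore the requests, or if it may store the tasks and retrain. Any larger risk is the price of certification and bounded storage together.

Fix $t$. The deletions and the time remaining at time $v$ are
$$\omega(v)=m_v+\dots+m_t,\qquad \tau(v)=t-v+1.$$
A **chain** is a sequence of cuts $0=v_0<v_1<\dots<v_k\le t$, where $k\ge0$. For $\gamma>0$, define
$$\boxed{\ \Phi_t(\gamma)=\max_{\text{chains}}\ \frac1{\tau(v_k)}\prod_{l=1}^k\min\Big\{1,\ \frac{\gamma\,\omega(v_l)}{\tau(v_{l-1})}\Big\}.\ }\tag{1}$$
The parameter $\gamma$ rescales all request sizes. We always have $1/(t+1)\le\Phi_t(\gamma)\le1$.

Without the minima, the value of a chain is $\frac1{t+1}\prod_l\gamma\omega(v_l)/\tau(v_l)$. Each cut reflects two effects. A model that must survive $\omega$ further deletions can use only about a $1/\omega$ fraction of the evidence, which multiplies its error by $\omega$. The $\tau$ remaining tasks can then divide that error by $\tau$.

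**Proposition 3.2.**

1. *Paced requests.* If $\gamma\ge1$, all $m_u\le1$, and request times are at least $2\gamma$ apart, then $\Phi_t(\gamma)\le\gamma/(t+1)$.
2. *One burst.* If the only nonzero entry up to time $t$ is $m_v=b$, then
$$\Phi_t(\gamma)=\max\Big\{\frac1{t+1},\ \frac1{\tau(v)}\min\Big\{1,\frac{\gamma b}{t+1}\Big\}\Big\}.$$
3. *A cascade.* Let the nonzero entries up to time $t$ be $b_1,\dots,b_k$, at times $v_1<\dots<v_k$. Put $\tau_l=\tau(v_l)$, and suppose $b_1\ge\tau_1\ge b_2\ge\dots\ge b_k\ge\tau_k$. Then
$$\min\{1,\gamma\}^k\ \le\ \Phi_t(\gamma)\Big/\Big(\frac1{t+1}\prod_{l=1}^k\frac{b_l}{\tau_l}\Big)\ \le\ \max\{1,k\gamma\}^k.$$

The proofs are in Appendix C.

## 4 Anchor-based CLU

A gradient can be subtracted exactly from a sum. The difficulty is that a task also influences the points at which later gradients are evaluated. Our algorithm lets every task contribute gradients, but lets only a random few influence its long-lived evaluation points. After a deletion, most of the old evidence is still valid. New tasks are needed only to measure gradient differences between nearby points, and these have small variance.

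Set
$$\rho=1-\tfrac1{2\kappa},\qquad H=\lceil\kappa\ln T\rceil,\qquad J=\lceil\log_2T\rceil,\qquad n_\star=144\kappa^2H^2.$$
Each task receives an independent **rank** $Y_s\in\{0,\dots,J\}$ with $\Pr(Y_s\ge j)=2^{-j}$ for $j\le J$.

A **route** of length $i$ is a list of anchors $a_0=0,a_1,\dots,a_i$ with birth times $0=u_0<\dots<u_i$. Anchor $h$ has a **ledger**. For each rank, the ledger records the number of currently undeleted tasks $s>u_h$ of that rank and the sum of their vectors
$$\nabla f_s(a_h)-\nabla f_s(a_{h-1}).\tag{2}$$
The second term is omitted when $h=0$.

**Algorithm 1 (Anchor-based CLU).** Maintain layers $0,\dots,J+1$. Each holds a route and its ledgers, starting from the route $(a_0)$. At time $u$:

*Stage I.*

1. If the slot is nonempty, draw $Y_u$ and enter the task in every ledger.
2. In each layer $j$ whose route has length $i<H$, consider only tasks of rank at least $j$. Test whether every ledger $h\le i$ contains at least $n_\star\rho^{-2(i-h)}$ of them. If so, let $\hat g$ be the sum of the $i+1$ ledger averages over these tasks. Append $a_{i+1}=\Pi_{\mathcal W}(a_i-\hat g/M)$, with birth time $u$ and an empty ledger.

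*Stage II.*

3. Let $Y_u^*$ be the maximum of the ranks of $S_u$ and of $m_u-|S_u|$ fresh ranks. If $m_u=0$, let $Y_u^*=-1$.
4. Subtract the tasks of $S_u$ from all ledgers and erase their ranks.
5. Overwrite layers $0,\dots,Y_u^*$ with copies of layer $Y_u^*+1$.

*Publishing.* Run $J$ independent copies. Choose the first copy whose layer-0 route is longest, and publish the last anchor of that route.

Gradients and anchors are rounded as described in Appendix B, so step 4 is exact.

**Theorem 4.1.** Let $P=384\,n_\star H(J+1)=O(\kappa^5\log^4T)$. For every calendar and admissible history, Algorithm 1 has the following properties.

1. At every time, its entire memory has the same law as in the retraining run. In particular, it is $(0,0)$-certified.
2. Under Assumptions 2.3 and 2.4, for every $t\le T$,
$$\mathcal E_{\rm LU}(t)\le\frac{3\kappa L^2}{\mu}\,P\,\Phi_t(P).$$
3. It stores $O(\kappa\log^4T)$ vectors, with $O(\log(\kappa dT))$ bits per coordinate, and $O(\log T)$ ranks per task. It computes $O(\kappa\log^3T)$ gradients per arriving or deleted task. If requests contain only indices, $O(\kappa\log^3T)$ additional vectors per task suffice.

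The proof is in Appendix D. The bound does not depend on which tasks are named. Asynchronous requests, which add a separate term to the Hessian-based bounds of Hu, Duan and Zhang, carry no extra penalty here.

## 5 Lower bound and minimax rates

### 5.1 A lower bound for every calendar

**Theorem 5.1.** Let $M\ge3\mu$, $L\ge3\mu r$ and $(1+e^\varepsilon)\delta\le1/4$. For every $t$ and $B\ge2$, there is $Q=O_\varepsilon(\log(Bt))$ such that the following holds whenever $d\ge Qt$. For every calendar there is a loss satisfying Assumption 2.3 on which every $(\varepsilon,\delta)$-certified learner with $B$ bits has
$$\mathcal E_{\rm LU}(t)\ \ge\ \mu r^2\Big(\frac{\Phi_t(1/Q)}{Q}-\frac{18}{t}\Big)$$
for some environment satisfying Assumption 2.4 and some admissible history.

The proof is in Appendix E. It uses only that the reference law is determined by the retained tasks and the request history. It therefore also covers the definition of Hu, Duan and Zhang with noise calibrated to that history.

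The hard minimizer is a tree of keys, with one level for each unsaturated cut and a final level of leaves. A node's key is found by looking up its parent's key in a table too large to store. Before each cut, a few decoy tasks conceal one key on a random path. When the decoys are deleted, the learner may discover that key, but it has already discarded the table entry to which the key points. At the end, it does not know the key of one leaf.

One wrong leaf has little effect on the risk. However, the location of that leaf depends on the deleted data. A certified learner must therefore also be wrong on many of the other leaves.

### 5.2 Minimax rates

Theorems 4.1 and 5.1 place the minimax risk between $\Phi_t(1/Q)/Q$ and $P\Phi_t(P)$, up to constants and an additive $O(1/t)$. Proposition 3.2 gives the following special cases.

**Corollary 5.2.** Fix $\mu,M,L,r,\varepsilon,\delta$ as in Theorem 5.1. Suppose that $d\ge QT$, that $B$ suffices to run Algorithm 1, and that $\log B\le\mathrm{polylog}\,T$. Let $\mathcal E_t^*$ be the minimax risk of certified learners with $B$ bits. Up to factors polylogarithmic in $T$:

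| Calendar | $\mathcal E_t^*+1/t$ |
|---|---|
| Single deletions at least $2P$ steps apart | $1/t$ |
| One burst of size $b$ at time $t-\tau+1$ | $1/t+b/(t\tau)$ |
| A cascade with a fixed number of bursts | $(1/t)\prod_l b_l/\tau_l$ |

For example, take $t^{3/4}$ deletions made $t^{1/2}$ steps ago, and $t^{1/4}$ deletions made now. Either burst alone gives risk $t^{-3/4}$. Together they give $t^{-1/2}$. The same number of deletions, evenly paced, gives $t^{-1}$.

## 6 Conclusion

In the setting studied here, the forgetting-retention dilemma is governed by how fast deletions arrive relative to new tasks. It disappears for paced requests. For bursts it is unavoidable, and formula (1) gives its size. Once Algorithm 1 fits in memory, any further polynomial storage can change only the logarithmic factors in this characterization.

The results have limits. They require strong convexity, independent tasks, and requests fixed in advance. The powers of $\kappa$ and $\log T$ are not optimized. For calendars with many bursts, a polylogarithmic rescaling of the requests can change $\Phi_t$ by more than a polylogarithmic factor. The lower bound needs high dimension and samples too large to store, so structured losses such as quadratics may allow better rates.

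## References

- Bar-Yossef, Jayram, Kumar, Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.
- Baxter. A model of inductive bias learning. JAIR, 2000.
- Benarroch, Atif, Cappé. Counterfactual certification for sequential unlearning with long-run performance guarantees. arXiv:2610.17993, 2026.
- Bourtoule et al. Machine unlearning. IEEE S&P, 2021.
- Cao, Yang. Towards making systems forget with machine unlearning. IEEE S&P, 2015.
- Chen, Gao, Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. Annals of Statistics, 2018.
- Cheng, Shomorony, Zhao. Retain-forget limits and tradeoffs in machine unlearning with partial information. arXiv:2612.40003, 2026.
- Cherapanamjeri, Garg, Rajaraman, Sekhari, Shetty. The space complexity of learning-unlearning algorithms. arXiv:2506.13048, 2025.
- Frostig, Ge, Kakade, Sidford. Competing with the empirical risk minimizer in a single pass. COLT, 2015.
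- Hu, Duan, Zhang. The forgetting-retention dilemma: Certified unlearning theory in continual learning. arXiv:2606.29832, 2026.
- Hu, Schölkopf, Sanyal. Online learning and unlearning. arXiv:2505.08557, 2025.
- Huang, Canonne. Tight bounds for machine unlearning via differential privacy. arXiv:2309.00886, 2023.
- Kuang, Xia. Minimax Gaussian mechanisms for continual machine unlearning. arXiv:2610.11628, 2026.
- Neel, Roth, Sharifi-Malvajerdi. Descent-to-delete: Gradient-based methods for machine unlearning. ALT, 2021.
- Nguyen, Liu, Scheinberg, Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.
- Nisan, Wigderson. Rounds in communication complexity revisited. SIAM J. Computing, 1993.
- Regehr, Kamath, Lowy. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527, 2026.
- Sekhari, Acharya, Kamath, Suresh. Remember what you want to forget: Algorithms for machine unlearning. NeurIPS, 2021.
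- Ullah, Arora. From adaptive query release to machine unlearning. ICML, 2023.
- Ullah, Mai, Rao, Rossi, Arora. Machine unlearning via algorithmic stability. COLT, 2021.

## A Related works

The closest works are Hu, Duan and Zhang (2026) and Hu, Schölkopf and Sanyal (2025). The latter obtain regret of roughly $\log T+k^2d$ for $k$ deletions and strongly convex losses. Both allow arbitrary task sequences, and the former also allows nonconvex losses. Their guarantees are upper bounds based on added noise. Kuang and Xia (2026) and Benarroch et al. (2026) study the certification of successive deletions from a trained model.

For a fixed dataset, Regehr et al. (2026) find the minimax risk with unlimited storage and data-dependent requests. Huang and Canonne (2023) treat unlearning without side information. Cherapanamjeri et al. (2025) prove space lower bounds for realizability testing. Cheng et al. (2026) prove lower bounds for unlearners given specified observations, such as a local Hessian, by hiding data in an inactive region of the loss. Our tables use inactive regions in a similar way, against arbitrary summaries and over many rounds.

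Algorithm 1 uses several known ideas. Sums of gradient differences come from variance reduction (Frostig et al., 2015; Nguyen et al., 2017). Deletion from stored sums is due to Cao and Yang (2015). Limiting which data affect a model, and rolling back when necessary, appears in Bourtoule et al. (2021) and Ullah et al. (2021). Ullah and Arora (2023) combine exact unlearning with variance reduction. These rollback methods recompute from retained data, which is unavailable here.

The lower bound draws on pointer chasing (Nisan and Wigderson, 1993) and on indistinguishability under contamination (Chen et al., 2018). Lemma E.2 adapts the direct-sum and path argument that Bar-Yossef et al. (2004) used for the $\ell_\infty$ problem.

## B Notation and conventions

Empty products equal $1$, and $\omega(t+1)=0$. For a random vector, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Total variation distance is written $\mathrm{TV}$.

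Let $R=L/\mu$. Strong convexity along a diameter of $\mathcal W$ gives $r\le R$.

Let $\eta=R\rho^H/(8\kappa H)$. Algorithm 1 rounds each gradient to a fixed grid, with Euclidean error at most $M\eta$. It rounds each anchor toward the origin, with error at most $\eta$. Since $\rho^H\ge1/(eT)$, all stored vectors need $O(\log(\kappa dT))$ bits per coordinate.

## C Missing details from Section 3

### C.1 Proof of Lemma 3.1

Let $g=\nabla\bar F_t(w^*)$ and $D=\|w_t-w^*\|$. The vector $g$ averages at least $t/2$ independent centered vectors of norm at most $L$, so $\mathbb E\|g\|^2\le2L^2/t$. The curvature bounds give
$$\tfrac\mu2D^2-\|g\|D\ \le\ \bar F_t(w_t)-\min_{\mathcal W}\bar F_t\ \le\ \tfrac M2D^2+\|g\|D+\tfrac1{2\mu}\|g\|^2.$$
Apply Young's inequality to $\|g\|D$ on each side and take expectations. ∎

### C.2 Proof of Proposition 3.2

(1) If $\omega(v)\ge2$, then $\tau(v)\ge2\gamma(\omega(v)-1)\ge\gamma\omega(v)$. Thus $\gamma\omega(v)\le\max\{\gamma,\tau(v)\}$ for all $v$. The $l$-th factor in (1) is then at most $\max\{\gamma,\tau(v_l)\}/\max\{\gamma,\tau(v_{l-1})\}$. This product telescopes and gives the bound.

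(2) A chain with $k\ge1$ and positive value has $v_k\le v$, and its first factor is $\min\{1,\gamma b/(t+1)\}$. The single cut $v$ is therefore best among these chains. The chain with $k=0$ has value $1/(t+1)$.

(3) For the lower bound, cut at every burst and use $b_l\le\tau(v_{l-1})$. For the upper bound, take a chain of positive value. Move each cut right to the nearest request time and merge duplicates. This does not decrease the value. Now drop the minima, and use $\omega(v_l)\le kb_l$ and $b_l/\tau_l\ge1$. ∎

## D Missing details from Section 4

Fix $t$ and an admissible history. Define
$$j(u)=1+\max_{u\le v\le t}Y_v^*,\qquad j(t+1)=0.$$
Step 5 implies the following fact.

> $(*)$ For $j\ge j(u+1)$, the route of layer $j$ after Stage II of time $u$ is the route of layer $\max\{j,j(u)\}$ after Stage I.

### D.1 Exact unlearning

In both the actual run and the retraining run, $Y_u^*$ is the maximum of $m_u$ independent ranks. These maxima are independent of each other and of the ranks of tasks outside $S_{\le t}$. Couple the runs so that all these variables agree.

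We claim that layers $j\ge j(u)$ have the same routes in both runs at the start of time $u$. This is clear for $u=1$.

Suppose it holds at time $u$. Any task of $S_{\le t}$ present during Stage I is deleted at some time $v\in[u,t]$. Its rank is thus at most $Y_v^*<j(u)$. In step 2, layers $j\ge j(u)$ therefore use the same tasks in both runs and append the same anchors. Fact $(*)$ gives the claim for $u+1$.

Since $j(t+1)=0$, all routes agree after time $t$. The ledgers and any stored per-task vectors are determined by the routes, the retained tasks and their ranks. The memories therefore agree. Applying the coupling to each copy proves part 1 of Theorem 4.1.

### D.2 Accuracy of the anchors

**Lemma D.1.** Conditional on all ranks, every anchor of index $i$ satisfies $\|a_i-w^*\|_{L^2}\le R\rho^i$.

*Proof.* Given the ranks, all birth times and all sets of tasks used in step 2 are deterministic. The case $i=0$ follows from $r\le R$.

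Consider the creation of $a_{i+1}$. Anchors $a_h$ and $a_{h-1}$ depend only on tasks up to $u_h$, whereas ledger $h$ uses later tasks. Given the earlier tasks, the vectors (2) are independent with mean $\nabla F(a_h)-\nabla F(a_{h-1})$. These means telescope to $\nabla F(a_i)$.

By induction and smoothness, each vector (2) has $L^2$ norm at most $MR(\rho^h+\rho^{h-1})\le3MR\rho^h$. The same bound holds for $h=0$ because $L\le MR$. The error of the $h$-th average thus has $L^2$ norm at most
$$\frac{3MR\rho^h}{\sqrt{n_\star\rho^{-2(i-h)}}}=\frac{MR\rho^i}{4\kappa H}.$$
There are at most $H$ averages, and rounding changes the update by at most $2H\eta\le R\rho^i/(4\kappa)$. An exact gradient step contracts the distance to $w^*$ by $1-1/\kappa$. The triangle inequality in $L^2$ gives
$$\|a_{i+1}-w^*\|_{L^2}\le\Big(1-\frac1\kappa+\frac1{4\kappa}+\frac1{4\kappa}\Big)R\rho^i=R\rho^{i+1}.\qquad∎$$

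### D.3 Length of the surviving route

**Lemma D.2.** In one copy, let $i$ be the length of the layer-0 route after time $t$. With probability at least $1/2$, we have $\rho^{2i}\le P\Phi_t(P)$.

*Proof.* Let $n(x,y)$ count the tasks in $(x,y]\setminus S_{\le t}$, and put $\bar\omega=\max\{1,\omega\}$.

*Step 1: Two likely events.* Consider the following events.

- (a) Whenever $2^{-j}n(x,y)\ge2n_\star$, at least $2^{-j-1}n(x,y)$ of these tasks have rank at least $j$.
- (b) For all $u\le t$, we have $2^{j(u)}\le16(J+1)\bar\omega(u)$.

The condition in (a) is vacuous for $j=J+1$. By the Chernoff bound, (a) fails with probability at most $T^2(J+1)e^{-n_\star/4}\le1/4$.

For (b), fix $c\in\{0,\dots,J\}$. At most $2^c$ ranks enter step 3 at the times $u\le t$ with $\omega(u)\le2^c$. Since $\Pr(2^Y\ge x)\le1/x$, some such rank has $2^Y\ge4(J+1)2^c$ with probability at most $1/(4(J+1))$. Take a union bound over $c$. For each $u$ with $\omega(u)\ge1$, use the $c$ with $\omega(u)\le2^c<2\omega(u)$. If $\omega(u)=0$, then $j(u)=0$. Thus (b) fails with probability at most $1/4$.

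Assume both events. If $i=H$, then $\rho^{2i}\le1/T\le P\Phi_t(P)$. So assume $i<H$.

*Step 2: A product bound.* Let $u_0,\dots,u_i$ be the birth times of the final route. Set $x_{-1}=0$, $x_h=u_{h+1}-1$ for $0\le h<i$, and $x_i=t$. By $(*)$, layer $j(x_h)$ holds the route $(a_0,\dots,a_h)$ after Stage I of time $x_h$.

At that time, either $a_h$ has just been born and its ledger is empty, or the test in step 2 failed. In both cases, some ledger $g\le h$ has fewer than $n_\star\rho^{-2(h-g)}$ tasks of rank at least $j(x_h)$. By (a),
$$1+n(x_{g-1},x_h)\le2+n(u_g,x_h)\le3n_\star\rho^{-2(h-g)}2^{j(x_h)}.$$
Put $A=48n_\star(J+1)$, so that $P=8AH$. By (b),
$$\rho^{2(h-g+1)}\le\min\Big\{1,\frac{A\bar\omega(x_h)}{1+n(x_{g-1},x_h)}\Big\}.$$
Start from $h=i$, and repeat with $g-1$ in place of $h$. This partitions $(0,t]$ into at most $H$ windows. Since $\rho\ge1/2$,
$$\rho^{2i}\le4\prod_{\text{windows }(x,y]}\min\Big\{1,\frac{A\bar\omega(y)}{1+n(x,y)}\Big\}.\tag{3}$$

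*Step 3: Selecting cuts.* Put $\bar n(y)=1+n(y,t)$ and $y_0=0$. While $y_l<t$, choose the window after $y_l$ with the largest count, and let $y_{l+1}$ be its right endpoint. Its denominator in (3) is at least $\bar n(y_l)/H$.

Let $k$ be the last positive index with $\omega(y_k)\ge1$, or $k=0$ if there is none. If $y_k<t$, the next chosen window contributes at most $AH/\bar n(y_k)$. If $y_k=t$, this quantity exceeds $1$. Discarding all other factors gives
$$\rho^{2i}\le\frac{4AH}{\bar n(y_k)}\prod_{l=1}^k\min\Big\{1,\frac{AH\,\omega(y_l)}{\bar n(y_{l-1})}\Big\}.\tag{4}$$

*Step 4: Replacing counts by times.* For $y\le t$, let $y^+$ be the first $v\ge y$ with $\omega(v+1)\le(t-v)/2$. The value $v=t$ qualifies. At most $\omega(v+1)$ tasks after $v$ are deleted, so
$$\bar n(y)\ge\bar n(y^+)\ge\tau(y^+)/2.$$
For $y\le v<y^+$, we have $\omega(v+1)\ge\tau(v)/4$. A step from $v$ to $v+1$ therefore has factor $1$ in $\Phi_t(P)$.

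After each $y_l$ with $l<k$, insert consecutive cuts until reaching $y_l^+$ or $y_{l+1}$, whichever comes first. In $\Phi_t(P)$, the factors from $y_l$ to $y_{l+1}$ now have product at least $\min\{1,P\omega(y_{l+1})/(2\bar n(y_l))\}$. After $y_k$, insert cuts up to $y_k^+$. Comparing this chain with (4) gives $\rho^{2i}\le8AH\,\Phi_t(P)=P\Phi_t(P)$. ∎

### D.4 Completing the proof of Theorem 4.1

The choice of copy depends only on the ranks. Lemma D.2 fails for all copies with probability at most $2^{-J}\le1/T$. Lemma D.1 then gives
$$\mathbb E\|w_t-w^*\|^2\le R^2\big(P\Phi_t(P)+1/T\big)\le2R^2P\Phi_t(P).$$
Lemma 3.1 and the inequality $2/t\le P\Phi_t(P)$ give part 2.

All copies together hold $O(HJ^2)$ anchors, each with $J+1$ ledger sums. A task needs one gradient per anchor. For index-only requests, store its vectors (2) alongside the ledgers, and overwrite them together in step 5. This proves part 3. ∎

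## E Missing details from Section 5

The rescaling $\ell(w)\mapsto\mu r^2\ell(w/r)$ reduces Theorem 5.1 to $\mu=r=1$ and $M=L=3$. We assume $t\ge18$, since the bound is otherwise trivial.

### E.1 Parameters

Put $\zeta=e^{-2\varepsilon}/20$. By the Gilbert–Varshamov bound, for every $p$ there is a set $\mathcal C\subset\{\pm p^{-1/2}\}^p$ of $\lceil e^{p/8}\rceil$ unit vectors at mutual distance at least $1$. Take the least $p$ with
$$160t^3\sqrt{B/|\mathcal C|}+1/|\mathcal C|\le\zeta.\tag{5}$$
Let $\alpha\in(0,1]$ be the absolute constant chosen in Lemma E.1. Set $Q=1088p/(\alpha^2\zeta)=O_\varepsilon(\log(Bt))$.

Take a chain attaining $\Phi_t(1/Q)$. Keep its last cut. Going backward through the positive cuts, discard each one whose $\omega$ is less than twice that of the most recently kept cut. This leaves $0=v_0<\dots<v_K$ with $\omega(v_j)\ge2\omega(v_{j+1})$ for $1\le j<K$. The first original cut after $v_{j-1}$ has $\omega\le2\omega(v_j)$, so
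$$\Phi_t(1/Q)\le\frac1{\tau(v_K)}\prod_{j=1}^K\min\Big\{1,\frac{2\omega(v_j)}{Q\,\tau(v_{j-1})}\Big\}.\tag{6}$$

**Block** $j$ consists of the $\Delta_j=v_j-v_{j-1}$ slots in $(v_{j-1},v_j]$. With $v_{K+1}=t+1$, its **budget** is the positive integer
$$\beta_j=\omega(v_j)-\omega(v_{j+1})\ge\omega(v_j)/2\ge2^{K-j-1}.$$
Call the block *short* if $\Delta_j\le\beta_j$, and *long* otherwise. Number the long blocks $l=1,\dots,k$ in time order. Note that $k\le t/2$.

If block $j$ is the $l$-th long block, set
$$c_l=v_j,\qquad N_l=\lceil16\Delta_j/\beta_j\rceil\le34\,\tau(v_{j-1})/\omega(v_j).$$
Also set $N_{k+1}=\lceil\tau(v_K)/\zeta\rceil\le2\tau(v_K)/\zeta$. Define scales by $\sigma_0=1$ and $\sigma_l=\alpha\sigma_{l-1}/(4N_l\sqrt p)$. By (6) and the choice of $Q$,
$$V:=\sigma_{k+1}^2\prod_{l=1}^{k+1}N_l=\prod_{l=1}^{k+1}\frac{\alpha^2}{16pN_l}\ \ge\ \frac{32\,\Phi_t(1/Q)}{Q}.\tag{7}$$

### E.2 The hard environment

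**Tree.** The nodes of depth $l\le k+1$ are the elements of $[N_1]\times\dots\times[N_l]$. Each non-root node $\nu$ has a parent $\pi(\nu)$ and its own coordinates $w_\nu\in\mathbb R^p$.

Since every $N_l\ge2$, this uses at most $2p\prod_lN_l\le1/(8V)\le Qt$ coordinates. The last inequality follows from (7) and $\Phi_t\ge1/(t+1)$. Any remaining coordinates appear only in the term $\|w\|^2$ below.

**Tables.** Each non-root node has a table of entries $(Z_\nu(z),\lambda_\nu(z))$, indexed by $z\in\mathcal C$. All these variables are independent. The codeword $Z_\nu(z)$ is uniform in $\mathcal C$. The *visibility* $\lambda_\nu(z)$ takes each of the values $0,\frac1{2t},\dots,1-\frac1{2t}$ with probability $1/(40t^2)$, and otherwise equals $1$.

The root has a fixed key $z_0\in\mathcal C$. The key of $\nu$ is $z_\nu=Z_\nu(z_{\pi(\nu)})$. A leaf is **regular** if $\lambda_\nu(z_{\pi(\nu)})=1$ for all $\nu$ on its path. A given leaf is irregular with probability at most $(k+1)/(20t)\le1/20$.

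**Samples.** A sample $\xi$ has a uniformly random *address*. This consists of a parity bit and, for each depth $l$, a pair $(G_l,i_l)\in[N_l]\times[p]$. The sample **probes** a node of depth $l$ if $l$ has the chosen parity and the node's last coordinate is $G_l$. This has probability $1/(2N_l)$.

For every probed node $\nu$ and every $z\in\mathcal C$, the sample contains the **symbol**
$$x_{\nu,z}=\operatorname{sign}\big(Z_\nu(z)_{i_l}\big)\,e_{i_l},$$
independently erased to $0$ with probability $1-\lambda_\nu(z)$. Unprobed nodes have zero symbols. A task is the point mass at one such sample. Given the tables, this defines the environment. The sample space also contains samples with arbitrary signs, and a *trivial* sample that probes nothing.

**Loss.** Fix a smooth radial function $\chi:\mathbb R^p\to[0,1]$ that equals $1$ on $\|y\|\le1/2$ and $0$ on $\|y\|\ge1$. Its first two derivatives can be bounded independently of $p$. For a node $\nu$ of depth $l$, define the gates
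$$g_{\nu,z}(w)=\begin{cases}\mathbf 1[z=z_0],&l=1,\\ \chi\big(2(w_{\pi(\nu)}/\sigma_{l-1}-z)\big),&l\ge2.\end{cases}$$
With $l$ denoting the depth of $\nu$, the loss is
$$\ell(w,\xi)=\|w\|^2-\alpha\sum_\nu\sum_{z\in\mathcal C}\sigma_{l-1}\,g_{\nu,z}(w)\,\langle x_{\nu,z},w_\nu\rangle\,\chi(w_\nu/\sigma_{l-1}).\tag{8}$$

**Lemma E.1.** For a small absolute constant $\alpha$, Assumptions 2.3 and 2.4 hold. Every regular leaf $\nu$ satisfies $w_\nu^*=\sigma_{k+1}z_\nu$.

*Proof.* The term of node $\nu$ in (8) is $-\alpha\sigma_{l-1}^2\Gamma(w_{\pi(\nu)}/\sigma_{l-1},w_\nu/\sigma_{l-1})$, where
$$\Gamma(u,y)=\sum_z\chi(2(u-z))\,\langle x_{\nu,z},y\rangle\,\chi(y).$$
At depth $1$ the gate is constant instead. The supports of the gates have disjoint interiors. Hence the gradient and Hessian of $\Gamma$ have norm at most an absolute constant $C_1\ge1$. Set $\alpha=1/(2C_1)$.

A sample probes at most one child of each node and never probes consecutive depths. Its nonzero terms therefore involve disjoint coordinates. Their sum has Hessian norm at most $1/2$ and squared gradient norm at most
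$$\tfrac14\sum_lN_1\cdots N_{l-1}\,\sigma_{l-1}^2\le\tfrac14\sum_l16^{1-l}\le1.$$
This gives Assumption 2.3. It also shows that $F$ is strongly convex on $\mathbb R^d$, with a stationary point of norm at most $1/2$.

Now fix $w_\nu=\sigma_lz_\nu$ along the path of a regular leaf, and minimize $F$ over all other coordinates. Every gate controlled by a node on the path is locally constant, and only the gate of that node's key is open. For $\nu$ on the path, $\chi(w_\nu/\sigma_{l-1})$ is locally $1$, and
$$\mathbb E\,x_{\nu,z_{\pi(\nu)}}=\frac{z_\nu}{2N_l\sqrt p}.$$
The gradient of $F$ in $w_\nu$ is thus $2\sigma_lz_\nu-\alpha\sigma_{l-1}z_\nu/(2N_l\sqrt p)=0$. The point is stationary, so it is $w^*$. ∎

### E.3 A small memory does not notice one entry

Without erasures, a learner could store a checksum of a table, relearn all entries but one, and recover the last. The random visibilities prevent this.

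**Lemma E.2.** Let $\Theta$ be the table of one node. Fix at most $t$ addresses that probe it, and let $W_z$ list the resulting symbols of entry $z$. Let $X=\phi((W_z)_z)$ take at most $2^B$ values. Let $X^z$ be its value when $W_z$ is replaced by zeros. Then
$$\frac1{|\mathcal C|}\sum_z\mathrm{TV}\big((\Theta,X),(\Theta,X^z)\big)\le160t^2\sqrt{B/|\mathcal C|}.$$

*Proof.* The lists $W_z$ are independent given $\Theta$. The conditional mutual informations $\mathcal I_z=\mathcal I(X;W_z\mid\Theta)$ therefore satisfy $\sum_z\mathcal I_z\le B$.

Fix $z$ and all other table entries. Let $\mathsf K(y)$ be the law of $X$ when $W_z$ is set to $y$. It does not depend on the entry $(Z,\lambda)$ at $z$. With expectations over $W_z$ given that entry, define
$$\mathsf K_{Z,\lambda}=\mathbb E\,\mathsf K(W_z),\qquad e(Z,\lambda)=\mathbb E\,\mathrm{TV}\big(\mathsf K(W_z),\mathsf K_{Z,\lambda}\big).$$
By the Pinsker and Jensen inequalities, the mean of $e$ over $\Theta$ is at most $\sqrt{\mathcal I_z}$.

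For adjacent visibilities $\lambda$ and $\lambda'$, the two versions of $W_z$ can be coupled to agree with probability at least $1-t/(2t)=1/2$. The triangle inequality on that event gives
$$\mathrm{TV}(\mathsf K_{Z,\lambda},\mathsf K_{Z,\lambda'})\le2e(Z,\lambda)+2e(Z,\lambda').$$
Every visibility has prior probability at least $1/(40t^2)$. Summing down to visibility $0$ yields
$$\mathrm{TV}(\mathsf K_{Z,\lambda},\mathsf K_{Z,0})\le4\sum_{\lambda'}e(Z,\lambda')\le160t^2\,\mathbb E_{\lambda'}e(Z,\lambda').$$
The two laws on the left are those of $X$ and $X^z$ given $\Theta$. Average over $\Theta$ and $z$, and apply the Cauchy–Schwarz inequality. ∎

### E.4 Proof of Theorem 5.1

**Step 1: The requests.** Flag every slot of each short block. Flag each slot of the $l$-th long block independently with probability $q_l=1/(2N_l+1)$.

During the times $[v_j,v_{j+1})$, request the flagged slots of block $j$ in increasing order, as fast as the calendar allows. Any excess is never requested. The history is always admissible.

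Let $\mathcal G$ be the event that all flagged slots are deleted. If block $j$ is long, its number of flags is binomial with mean at most $\beta_j/32$. It exceeds $\beta_j$ with probability at most $(e/32)^{\beta_j+1}$. Since $\beta_j\ge K-j$,
$$\Pr(\mathcal G^c)\le\sum_{n\ge1}(e/32)^n<1/10.$$

**Step 2: Two worlds.** Independently choose a uniform leaf. Write $\nu_1,\dots,\nu_{k+1}$ for its path and $z_1,\dots,z_{k+1}$ for the keys on it. Say that the learner *succeeds* if $\|(w_t)_{\nu_{k+1}}-\sigma_{k+1}z_{k+1}\|<\sigma_{k+1}/2$.

In the **ordinary world**, all slots hold independent tasks from the environment.

The **decoy world** has the same requests and the same unflagged tasks. Short blocks hold trivial tasks. Each flagged slot of the $l$-th long block holds a *decoy*. This is an independent task conditioned on probing $\nu_l$, with the symbol $x_{\nu_l,z_{l-1}}$ negated.

On $\mathcal G$, the two worlds have the same retraining run. Applying Definition 2.1 twice and averaging gives
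$$\Pr_{\rm ord}(\text{success},\mathcal G)\le e^{2\varepsilon}\Pr_{\rm decoy}(\text{success})+(1+e^\varepsilon)\delta.\tag{9}$$

**Step 3: Each key is concealed.** Experiment $1$ is the decoy world. For $l\le k$, Experiment $l+1$ modifies Experiment $l$ by setting $x_{\nu_{l+1},z_l}=0$ in all tasks of slots up to $c_l$.

In Experiment $l\le k$, let $U$ consist of the learner's random string and all its input through Stage I of time $c_l$, omitting the symbols of $\nu_{l+1}$. We claim that $z_l$ is uniform and independent of $U$.

The codeword $z_l=Z_{\nu_l}(z_{l-1})$ is uniform given all other table variables. It can enter $U$ only through the symbols $x_{\nu_l,z_{l-1}}$. Before the $l$-th long block these symbols are zero, because they were modified or belong to trivial tasks.

Within that block, a slot is a decoy with probability $q_l$. It is unflagged and probes $\nu_l$ with probability $(1-q_l)/(2N_l)=q_l$. Given the addresses, the flags of the slots probing $\nu_l$ are therefore independent fair bits. No request has yet revealed them. Each unerased symbol $x_{\nu_l,z_{l-1}}$ thus has an independent uniform sign, whatever $z_l$ is. This proves the claim.

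**Step 4: The next entry is lost.** Let $\Theta$ be the table of $\nu_{l+1}$. Let $\Omega$ contain all randomness except $\Theta$ and the erasure coins of $\nu_{l+1}$ in slots up to $c_l$. We represent erasure coins as independent uniform variables. Both $U$ and $z_l$ are functions of $\Omega$.

The memory after Stage I of time $c_l$ has the form $X=\phi_U((W_z)_z)$ in Experiment $l$. It equals $X^{z_l}$ in Experiment $l+1$.

All later input is the same function of $(\Omega,\Theta)$ in both experiments. Indeed, the only tasks from slots up to $c_l$ that are handed back later are decoys of the $l$-th long block. By parity, these do not probe $\nu_{l+1}$. Success is therefore the same function of $\Omega$, $\Theta$ and this memory in both experiments.

Given $\Omega$, the distance between the laws of $(\Theta,X)$ and $(\Theta,X^{z_l})$ depends only on $(U,z_l)$. By Step 3 and Lemma E.2, the two success probabilities differ by at most $160t^2\sqrt{B/|\mathcal C|}$.

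In Experiment $k+1$, the symbol $x_{\nu_{k+1},z_k}$ is zero in every slot up to $v_K$. Some later task probes $\nu_{k+1}$ with probability at most $\tau(v_K)/(2N_{k+1})\le\zeta$. Otherwise the entire input is independent of $z_{k+1}$, and success has probability at most $1/|\mathcal C|$. Summing over the experiments and using (5),
$$\Pr_{\rm decoy}(\text{success})\le2\zeta.$$

**Step 5: From one leaf to the risk.** By (9), $\Pr_{\rm ord}(\text{success},\mathcal G)\le\frac1{10}+\frac14$. In the ordinary world, the chosen leaf is therefore regular and unsuccessful with probability at least
$$1-\tfrac1{20}-\tfrac1{10}-\big(\tfrac1{10}+\tfrac14\big)=\tfrac12.$$
The ordinary world does not depend on which leaf was chosen. Summing over all leaves and using Lemma E.1,
$$\mathbb E_{\rm ord}\|w_t-w^*\|^2\ \ge\ \frac12\cdot\frac{\sigma_{k+1}^2}{4}\prod_{l=1}^{k+1}N_l=\frac V8.$$
Some fixed tables and flags attain at least this average. They define an environment and an admissible history. Lemma 3.1 and (7) give
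$$\mathcal E_{\rm LU}(t)\ge\frac V{32}-\frac{18}t\ge\frac{\Phi_t(1/Q)}Q-\frac{18}t.\qquad∎$$

**Remark E.3 (Adversarial task order).** A standard indexing argument explains the need for Assumption 2.4. Let $t$ be even, $w=(u,y)\in\mathbb R^{2p}$ and $\sigma=\alpha/4$. Choose a uniform table $Z:\mathcal C\to\mathcal C$ and an independent uniform key $z_1$.

Give the first $t/2$ tasks the loss $\|w\|^2-\alpha\sigma^2\Gamma(u/\sigma,y/\sigma)$, with $Z(z)$ in place of the symbols. Give the rest the loss $\|w\|^2-\alpha\langle z_1,u\rangle\chi(u)$. The average loss is minimized at $(\sigma z_1,\sigma^2Z(z_1))$.

If $|\mathcal C|\ge\max\{B,16\}$, the memory at time $t/2$ has at most one bit of information about $Z(z_1)$ given $z_1$. By Fano's inequality, the learner misidentifies this codeword with probability at least $1/2$. Its risk is then at least the constant $\sigma^4/16$, even without deletions.
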